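\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\ex}{\operatorname{ex}}
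\newcommand{\dive}{\operatorname{div}}

\title{\LARGE\bf A small-noise cutoff in the moment-SOS hierarchy for exit location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-sum-of-squares hierarchy for the exit location of a non-degenerate polynomial diffusion from the unit ball is known to converge at a super-polynomial rate. We determine at which level this convergence starts, for polynomial data and additive isotropic noise of strength $\sqrt{2\eps}$ in a fixed dimension $n\geq2$. If the mean exit time is exponential in $1/\eps$, the hierarchy gives nothing beyond the trivial bound up to a level of order $1/\eps$, whichever Positivstellensatz is used, and this order is sharp. For the isotropic Ornstein--Uhlenbeck process started at the center, we find a cutoff at level $1/(4\eps)$ with a window of order $\eps^{-1/3}$. Inside the window, as $\eps\to0$, the hierarchy computes an expectile of the exit value in place of its expectation. The parameter of the expectile is given by two extremal problems for the Airy function. We also prove an error bound with explicit dependence on $\eps$, and show by an example that its exponent is optimal up to a constant factor.
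\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SoS) hierarchy gives guaranteed bounds on functionals of stochastic differential equations. For the expected value of a polynomial at the exit point of a diffusion, its convergence was proved by Henrion, Junca and Velasco \cite{HJV}, and a polynomial rate was obtained in \cite{STL}. On the unit ball, Schlosser and Tacchi \cite{ST} combined the specialized Positivstellens\"atze of \cite{Slot,BR} and showed that the error at level $\ell$ decays faster than every power of $\ell$.

Effective Positivstellens\"atze have since improved further, and optimal rates for static polynomial optimization were announced in \cite{Opt}. This raises the question of how much better certificates can still achieve for exit location. The rates above concern one fixed diffusion, with constants that depend on the noise in an unspecified way, while the classical exit problem is about small noise \cite{FW}. For stationary averages, Fantuzzi, Goluskin, Huang and Chernyshenko \cite{FGHC} observed that SoS bounds of fixed degree can lose their sharpness as the noise vanishes. We are not aware of an earlier result on the level needed for exit location in that regime.

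In this text we treat polynomial data on the unit ball, in a fixed dimension $n\geq 2$, with additive noise $\sqrt{2\eps}\,dW_t$. Our main result, Theorem \ref{thm:cutoff}, concerns the drift $-\vx$ and the initial point $0$. Up to level $\frac1{4\eps}-n-1$, only constant polynomials are feasible. As $\eps\to0$, the passage from the trivial bound to the true value then takes place within a number of levels of order $\eps^{-1/3}$, and we compute its limit profile. For an arbitrary polynomial drift with largest mean exit time $T_\eps$, Theorem \ref{thm:rigid} shows that only constants are feasible below level $c/\eps$ whenever $T_\eps$ is exponential in $1/\eps$. Conversely, Theorem \ref{thm:rate} bounds the error by
\[
C\,T_\eps\,\ell^{C}(1+\eps\ell)^{-c\ell}
\]
and gives an example in which the order $\ell\log(1+\eps\ell)$ of the exponent is attained. All our lower bounds on the error hold even when non-negativity is imposed exactly, so no Positivstellensatz can remove them.

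Several ideas are borrowed. Extreme zeros of orthogonal polynomials were used by de Klerk and Laurent \cite{dKL} to analyze Lasserre's measure-based upper bounds in static optimization. The degree $\eps^{-1/2}$ is familiar from polynomial approximation of one-dimensional boundary layers \cite{SS}. The energy estimate behind Theorem \ref{thm:rate} is an analog, for polynomials on the ball, of the Fourier argument of Foias and Temam \cite{FT}. Restoring feasibility through a Poisson problem is taken from \cite{STL,ST}.

\section{Notation}

We fix $n\geq2$ and write $\R_d[\vx]$ for the polynomials of degree at most $d$ in $\vx\in\R^n$. Let $b(\vx):=1-|\vx|^2$, $\bB:=\{b\geq0\}$ and $\bS:=\{b=0\}$, and let $\omega$ be the uniform probability measure on $\bS$. The maximum norms on $\bB$ and $\bS$ are $\|\cdot\|$ and $\|\cdot\|_\bS$, and $\|\cdot\|_2$ is the norm of $L^2(\bB)$. The cone of sums of squares of elements of $\R_\ell[\vx]$ is $\Sigma_\ell$, and $\cQ_\ell(b):=\Sigma_\ell+b\,\Sigma_{\ell-1}$. We put $t_+:=\max\{t,0\}$. The letters $c,C$ denote positive constants that may change between lines. They may depend on $n$ and on the polynomials and parameters held fixed in a statement, but never on the noise parameter $\eps$ or the level $\ell$.

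\section{Preliminaries}

\subsection{Polynomial inequalities and certificates}

We use the following classical facts, where $p\in\R_d[\vx]$ and $d\geq1$.
\begin{enumerate}
\item[(P1)] (Markov, Bernstein; see \cite{Kel}) $p$ is $d^2\|p\|$-Lipschitz on $\bB$ and $2d\|p\|_\bS$-Lipschitz on $\bS$.
\item[(P2)] $\|p\|\leq Cd^C\int_\bB b|p|\,d\vx$ and $\|p\|_\bS\leq Cd^C\int|p|\,d\omega$, with $C=C(n)$. This follows from (P1) by integrating near a maximum point.
\item[(P3)] (Bernstein's lemma on a diameter) $|p(i\vy)|\leq(1+2|\vy|)^d\|p\|$ for $\vy\in\R^n$.
\item[(P4)] (Remez inequality \cite{BG}) $\|p\|\leq(4n|\bB|/|A|)^d\sup_A|p|$ for $A\subset\bB$ of volume $|A|>0$.
\item[(P5)] (Markov--Luk\'acs \cite[Section 1.21]{Sz}) A univariate polynomial of degree at most $2k$ that is non-negative on $[-1,1]$ equals $P(r)^2+(1-r^2)Q(r)^2$ with $\deg P\leq k$ and $\deg Q\leq k-1$.
\end{enumerate}
Two simple certificates will be enough for our constructions.

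\begin{lem}\label{lem:cert}\leavevmode
\begin{enumerate}
\item[(a)] If $R\in\R_d[\vx]$ and $M\geq(d+1)^{(n+1)/2}\|R\|$, then $M+R\in\cQ_d(b)$.
\item[(b)] Let $p\in\R_D[\vx]$ be positive on $\bS$. There are $\ell_0$ and a neighborhood $U$ of $p|_\bS$ in $\R_D[\vx]|_\bS$ such that, for $\ell\geq\ell_0$, every $q\in\R_{2\ell}[\vx]$ with $q|_\bS\in U$ lies in $\Sigma_{\lfloor\ell/2\rfloor}+b\,\R_{2\ell-2}[\vx]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Assume $R\neq0$. Consider the polynomials of degree at most $d$ on the sphere $\{(\vx,t):t^2=b(\vx)\}$, with its uniform probability measure. Choose an orthonormal basis $Y_1,\dots,Y_K$ with $R=\alpha Y_1$. Then $|\alpha|\leq\|R\|$, $K\leq(d+1)^{n+1}$, and $\sum Y_i^2=K$ by rotation invariance. Write $Y_i=P_i(\vx)+tQ_i(\vx)$ and average over $\pm t$. This gives
\[
\alpha^2K-R^2=\alpha^2\sum_{i\geq2}(P_i^2+bQ_i^2)\in\cQ_d(b).
\]
We conclude with $2M(M+R)=(M+R)^2+M^2-R^2$.

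(b) Let $U$ be a small simplex around $p|_\bS$ whose vertices are positive on $\bS$. By Putinar's theorem \cite{Put}, there is $k$ such that each vertex, and hence each point of $U$, is the restriction of an element of $\Sigma_k$. Polynomials vanishing on $\bS$ are multiples of $b$, so $\ell_0=2k+2$ works.
\end{proof}

\subsection{Hermite polynomials near their largest zero}

Let $\gamma_\eps$ be the centered Gaussian measure on $\R$ with variance $\eps$. Let $H_N$ be the $N$-th orthonormal polynomial of $\gamma_1$. Its zeros $\xi_1>\dots>\xi_N$ lie in $(-2\sqrt N,2\sqrt N)$, and the weights of the Gauss quadrature are $H_N'(\xi_k)^{-2}$, see \cite{Sz}. Every polynomial $P$ of degree less than $N$ can be written as
\begin{equation}\label{eq:lagrange}
P(\sqrt\eps\,\xi)=\sum_{k=1}^N\beta_k\frac{H_N(\xi)}{\xi-\xi_k},
\end{equation}
and for a polynomial $w$ with $\deg(wP^2)<2N$ the quadrature reads
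\begin{equation}\label{eq:gauss}
\int wP^2\,d\gamma_\eps=\sum_{k=1}^Nw(\sqrt\eps\,\xi_k)\beta_k^2 .
\end{equation}
Near its largest zero, $H_N$ is described by the Airy function $\Ai$. We denote the zeros of $\Ai$ by $\zeta_1>\zeta_2>\cdots$, so $\zeta_1=-2.338\ldots$

\begin{dfn}[Profile]\label{dfn:profile}
For a real sequence $\beta$ of finite support let $F_\beta(y):=\sum_k\beta_k\Ai(y)/(y-\zeta_k)$. For $s\in\R$, with suprema over all such $\beta\neq0$, we set
\begin{equation}\label{eq:airyquot}
\lambda(s):=\sup_\beta\frac{\int_s^\infty F_\beta^2\,dy}{\sum_k\beta_k^2},\qquad
\mu(s):=\left(\sup_\beta\frac{\sum_k(\zeta_k-s)\beta_k^2}{\int_s^\infty(y-s)F_\beta^2\,dy}\right)_+,
\end{equation}
and $\kappa(s):=\lambda(s)\mu(s)$.
\end{dfn}

The finite-dimensional counterparts, with maxima over non-zero $P\in\R_{N-2}[r]$, are
\begin{equation}\label{eq:finitequot}
\lambda_N:=\max_P\frac{\int_{|r|>1}P^2\,d\gamma_\eps}{\int P^2\,d\gamma_\eps},\qquad
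\mu_N:=\left(\max_P\frac{\int(r^2-1)P^2\,d\gamma_\eps}{\int_{|r|>1}(r^2-1)P^2\,d\gamma_\eps}\right)_+ .
\end{equation}
We call a family of integers $N=N(\eps)$ \emph{$s$-critical} if
\begin{equation}\label{eq:critical}
N=\frac1{4\eps}-\frac{s+o(1)}{(4\eps)^{1/3}}\qquad\text{as }\eps\to0 .
\end{equation}
Bounded changes of $N$ preserve this property. We also put $I:=\{r\in\R:\big||r|-1\big|\leq\eps^{3/4}\}$. The next lemma is proved in the Appendix.

\begin{lem}\label{lem:edge}
Let $N$ be even and $s$-critical, and let $w$ stand for either $1$ or $|1-r^2|$. As $\eps\to0$:
\begin{enumerate}
\item[(a)] $\lambda_N\to\lambda(s)\in(0,1)$ and $\mu_N\to\mu(s)\in[0,1)$.
\item[(b)] $\int_IwP^2\,d\gamma_\eps\leq o(1)\int wP^2\,d\gamma_\eps$, uniformly in $P\in\R_{N-2}[r]$.
\item[(c)] For each $\beta\neq0$ of finite support there are even polynomials $P_\beta\in\R_{N-2}[r]$ whose two quotients in \eqref{eq:finitequot} converge to those of $\beta$ in \eqref{eq:airyquot}. The probability measures on $(0,\infty)$ proportional to $wP_\beta^2\,d\gamma_\eps$ converge to the Dirac measure at $1$, together with all their moments.
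\end{enumerate}
\end{lem}

\begin{cor}\label{cor:kappa}
We have $\kappa(s)=0$ for $s\geq\zeta_1$, $0<\kappa(s)<1$ for $s<\zeta_1$, and $\kappa(s)\to1$ as $s\to-\infty$.
\end{cor}

\begin{proof}
The first two claims follow from \eqref{eq:airyquot} and Lemma \ref{lem:edge}(a). For the third, take $\beta=(1,0,\dots)$, so that $F_\beta\in L^2(\R)$. Then $\kappa(s)\geq(\zeta_1-s)\int_s^\infty F_\beta^2\big/\int_s^\infty(y-s)F_\beta^2$, which tends to $1$ by dominated convergence.
\end{proof}

\section{Exit location estimation with small noise}

We consider the stochastic differential equation
\begin{equation}\label{eq:sde}
dX_t=\vf(X_t)\,dt+\sqrt{2\eps}\,dW_t,\qquad X_0=\vx_0\in\bB,
\end{equation}
where $W$ is an $n$-dimensional Brownian motion. Let $\tau$ be the hitting time of $\bS$. The quantity to be computed is $v^\star(\vx_0):=\E_{\vx_0}g(X_\tau)$. The two assumptions of this section are in force from now on.

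\begin{asm}\label{asm:data}
The drift $\vf\in\R[\vx]^n$ and the function $g\in\R[\vx]$ are fixed, and $0<\eps\leq1$.
\end{asm}

The generator is $\cG:=\eps\Delta+\vf\cdot\nabla$, which is $-L$ in the convention of \cite{HJV}. The functions $v^\star$ and $u(\vx):=-\E_\vx\tau$ are smooth on $\bB$ and solve $\cG v^\star=0$ and $\cG u=1$, with boundary values $g$ and $0$, see \cite{GT,HJV}. For smooth $v$, Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
v^\star(\vx_0)-v(\vx_0)=\E_{\vx_0}(g-v)(X_\tau)+\E_{\vx_0}\int_0^\tau\cG v(X_t)\,dt .
\end{equation}
We set $T_\eps:=\max_{\vx\in\bB}\E_\vx\tau$. On $\bB$ we have $\cG|\vx|^2\leq C$, and $\cG e^{K(x_1+1)/\eps}\geq1$ for $K=1+\|f_1\|$. Therefore
\begin{equation}\label{eq:T}
c\leq T_\eps\leq e^{C/\eps}.
\end{equation}
We call $\vf$ \emph{metastable} if $\liminf_{\eps\to0}\eps\log T_\eps>0$. This holds, for instance, if $\vf$ has an asymptotically stable equilibrium in the open ball \cite[Chapter 4]{FW}.

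At level $\ell$, a hierarchy replaces non-negativity on $\bB$ and $\bS$ by membership in cones $\cK_\ell$ and $\cC_\ell$:
\begin{equation}\label{eq:hierarchy}
\begin{array}{ccl}
v_\ell^\star(\vx_0):=&\sup\limits_{v\in\R_{2\ell}[\vx]}&v(\vx_0)\\
&\text{s.t.}&\cG v\in\cK_\ell,\quad g-v\in\cC_\ell .
\end{array}
\end{equation}

\begin{asm}\label{asm:cones}
The cones increase with $\ell$ and satisfy
\[
\cQ_\ell(b)\subset\cK_\ell\subset\{p:p\geq0\text{ on }\bB\},\qquad
\Sigma_{\lfloor\ell/2\rfloor}+b\,\R_{2\ell-2}[\vx]\subset\cC_\ell\subset\{p:p\geq0\text{ on }\bS\}.
\]
\end{asm}

By \eqref{eq:dynkin}, $v_\ell^\star(\vx_0)\leq v^\star(\vx_0)$. By Lemma \ref{lem:cert}(b), each constant below $\min_\bS g$ is feasible from some level on, independently of $\eps$. We call $\min_\bS g$ the \emph{trivial bound}.

\begin{rem}
Assumption \ref{asm:cones} covers the original hierarchy of \cite{HJV}, where $\cC_\ell=\Sigma_\ell+b\,\R_{2\ell-2}[\vx]$. It covers the trigonometric hierarchy of \cite{ST}, because the spherical coordinates used there have bandwidth $2$ and annihilate $b$. It also covers the ideal hierarchy, in which $\cK_\ell$ and $\cC_\ell$ consist of all polynomials that are non-negative on $\bB$ and on $\bS$, respectively.
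\end{rem}

\section{A mean value inequality on the sphere}

In this section and the next, $\vf(\vx)=-\vx$ and $\vx_0=0$. By symmetry, the exit distribution is $\omega$, so $\cG v\geq0$ on $\bB$ implies $v(0)\leq\int v\,d\omega$. We will show that polynomials of critical degree satisfy this inequality for many other measures as well. The hierarchy cannot distinguish these measures from $\omega$.

We use polar coordinates $\vx=r\theta$ and write
\[
\rho(r):=r^{n-1}e^{(1-r^2)/(2\eps)},\qquad\langle p\rangle:=\int_\bS\int_0^\infty p(r\theta)\rho(r)\,dr\,d\omega(\theta).
\]
The integral extends over all of $\R^n$.

\begin{lem}\label{lem:green}
For every polynomial $v$ we have $\langle\cG v\rangle=0$. For each $j\geq0$ there is a function $\phi_j(r)$ such that
\begin{equation}\label{eq:green}
\int_\bS(v-v(0))Y\,d\omega=-\big\langle\phi_j(r)Y(\theta)\,\cG v\big\rangle
\end{equation}
for all polynomials $v$ and all spherical harmonics $Y$ of degree $j$. For fixed $j$ and small $\eps$,
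\begin{equation}\label{eq:phi}
|\phi_j-1|\leq C\eps\quad(r\geq1),\qquad
-C\eps\,r^{1-n}\mathbf 1_{j=0}\leq\phi_j\leq Ce^{-(1-r)/(4\eps)}\quad(0<r\leq1).
\end{equation}
\end{lem}

\begin{proof}
Let $p=\cG v$ and $v_Y(r):=\int v(r\theta)Y(\theta)\,d\omega$, and define $p_Y$ likewise. Then
\begin{equation}\label{eq:radial}
\rho\,p_Y=\eps(\rho\,v_Y')'-\eps j(j+n-2)r^{-2}\rho\,v_Y .
\end{equation}
For $Y=1$, integration gives $\langle p\rangle=0$ and
\[
v_Y(1)-v(0)=\int_0^1p_YG\rho\,dr,\qquad G(r):=\int_r^1\frac{dt}{\eps\rho(t)} .
\]
Thus \eqref{eq:green} holds with $\phi_0:=1-G$ on $(0,1]$ and $\phi_0:=1$ on $[1,\infty)$. For $r\leq1$,
\[
\phi_0(r)=e^{(r^2-1)/(2\eps)}-\frac1\eps\int_r^1(t^{1-n}-t)e^{(t^2-1)/(2\eps)}\,dt,
\]
and $0\leq t^{1-n}-t\leq nr^{1-n}(1-t)$ yields \eqref{eq:phi}.

Let $j\geq1$, $z:=r^2/(2\eps)$ and $z_1:=1/(2\eps)$. The homogeneous form of \eqref{eq:radial} reduces to Kummer's equation and has the solutions
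\[
\Phi_-(z)=z^{j/2}M(\tfrac j2,j+\tfrac n2,z),\qquad\Phi_+(z)=z^{j/2}U(\tfrac j2,j+\tfrac n2,z).
\]
By \cite[Sections 13.3(ii), 13.7(i)]{DLMF}, as $z\to\infty$,
\[
\Phi_-\sim ce^zz^{-n/2},\quad\Phi_-'/\Phi_-=1+\cO(1/z),\quad\Phi_+=1+\cO(1/z),\quad\Phi_+'=\cO(1/z).
\]
Let $\phi(r):=\Phi_-(z)/\Phi_-(z_1)$ for $r\leq1$ and $\phi(r):=\Phi_+(z)/\Phi_+(z_1)$ for $r\geq1$. Then $J:=\eps(\phi'(1^-)-\phi'(1^+))=1+\cO(\eps)$. Multiply \eqref{eq:radial} by $\phi$ and integrate by parts twice on $(0,1)$ and on $(1,\infty)$. The terms at $0$ and $\infty$ vanish, and we obtain $\int_0^\infty p_Y\phi\rho\,dr=-Jv_Y(1)$. Hence $\phi_j:=\phi/J$ satisfies \eqref{eq:green} and the first bound in \eqref{eq:phi}. For the second, $0\leq\Phi_-(z)\leq Ce^z(1+z)^{-n/2}$ gives
\[
0\leq\phi_j\leq Ce^{z-z_1}(1+z_1-z)^{n/2}\leq Ce^{(z-z_1)/2}\leq Ce^{-(1-r)/(4\eps)}\qquad(r\leq1).\qedhere
\]
\end{proof}

To use the sign of $\cG v$, we restrict to lines through the origin. Let $p\in\R_{2\ell}[\vx]$ be non-negative on $\bB$. By (P5), for each $\theta\in\bS$,
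\begin{equation}\label{eq:lukacs}
r^{2n}p(r\theta)=P(r)^2+(1-r^2)Q(r)^2,\qquad\deg P\leq\ell+n,\quad\deg Q\leq\ell+n-1 .
\end{equation}
For a weight $\chi$, the number $\langle\chi p\rangle$ is a positive multiple of the $\omega$-average of
\begin{equation}\label{eq:line}
\int_\R\big(P^2+(1-r^2)Q^2\big)\,|r|^{-n-1}\chi(r\theta)\,d\gamma_\eps(r).
\end{equation}
Both $P$ and $Q$ vanish to order at least $n$ at $0$, so the two summands can be integrated separately.

\begin{prop}\label{prop:meanvalue}
Let $\ell$ be $s$-critical, and let $a$ be a polynomial with $\mu(s)<a<1/\lambda(s)$ on $\bS$. For all sufficiently small $\eps$, every $v\in\R_{2\ell}[\vx]$ with $\cG v\geq0$ on $\bB$ satisfies
\[
v(0)\int a\,d\omega\leq\int va\,d\omega .
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:edge}(a), we can choose $\mu(s)<\underline a<1<\overline a<1/\lambda(s)$ with $\underline a<a<\overline a$ on $\bS$. Write $a|_\bS=\sum_ja_j$ as a finite sum of spherical harmonics, and note that $a_0>0$. By Lemma \ref{lem:green},
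\[
\int(v-v(0))a\,d\omega=\langle\chi\,\cG v\rangle,\qquad\chi(r\theta):=1-\sum_j\phi_j(r)a_j(\theta).
\]
Fix $\eta\in(0,1)$. For small $\eps$, \eqref{eq:phi} gives, for all $\theta\in\bS$ and $r\in\R\setminus\{0\}$,
\[
\chi(r\theta)\geq1-\eta-C\mathbf 1_I(r)\quad(|r|<1),\qquad1-\overline a\leq\chi(r\theta)\leq1-\underline a\quad(|r|>1).
\]
The function $\tilde\chi(r):=|r|^{-n-1}\chi(r\theta)$ obeys the same bounds with a larger $C$. Indeed, the extra factor is at least $1$ for $|r|<1$, bounded on $I$, and in $(0,1)$ for $|r|>1$, while $1-\overline a<0<1-\underline a$.

Apply \eqref{eq:lukacs} to $p=\cG v$, and let $N$ be the even number in $\{\ell+n+2,\ell+n+3\}$. By Lemma \ref{lem:edge}(b),
\[
\int P^2\tilde\chi\,d\gamma_\eps\geq\big(1-\overline a\lambda_N-\eta-o(1)\big)\int P^2\,d\gamma_\eps .
\]
Let $J_{\rm in}$ and $J_{\rm out}$ be the integrals of $|1-r^2|Q^2\,d\gamma_\eps$ over $|r|<1$ and $|r|>1$. The definition of $\mu_N$ gives $(1-\mu_N)J_{\rm out}\leq J_{\rm in}$. Therefore
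\begin{align*}
\int(1-r^2)Q^2\tilde\chi\,d\gamma_\eps&\geq(1-\eta)J_{\rm in}-(1-\underline a)J_{\rm out}-o(1)(J_{\rm in}+J_{\rm out})\\
&\geq\Big(1-\frac{1-\underline a}{1-\mu_N}-\eta-o(1)\Big)J_{\rm in}.
\end{align*}
The $o(1)$ terms are uniform in $v$ and $\theta$. By Lemma \ref{lem:edge}(a), both brackets are positive if first $\eta$ and then $\eps$ are small. So \eqref{eq:line} is non-negative for every $\theta$.
\end{proof}

\section{Cutoff and limit profile}

For $\kappa\in[0,1]$ we define
\begin{equation}\label{eq:expectile}
\ex_\kappa(g):=\inf\left\{\frac{\int ga\,d\omega}{\int a\,d\omega}\;:\;a:\bS\to[\kappa,1]\text{ measurable},\ \int a\,d\omega>0\right\}.
\end{equation}
Then $\ex_0(g)=\min_\bS g$ is the trivial bound, and $\ex_\kappa(g)\to\int g\,d\omega=v^\star(0)$ as $\kappa\to1$. For $\kappa>0$, minimizing $\int(g-t)a\,d\omega$ over $a$ shows that $\ex_\kappa(g)$ is the zero of the strictly decreasing function
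\begin{equation}\label{eq:expectile2}
t\mapsto\kappa\int(g-t)_+\,d\omega-\int(t-g)_+\,d\omega .
\end{equation}
It is thus the \emph{expectile} of order $\kappa/(1+\kappa)$ of the random variable $g(X_\tau)$, see \cite{NP}; the representation \eqref{eq:expectile} appears in \cite{BKMR}. We can now state our main result.

\begin{thm}\label{thm:cutoff}
Let $\vf(\vx)=-\vx$ and $\vx_0=0$, and let Assumptions \ref{asm:data} and \ref{asm:cones} hold.
\begin{enumerate}
\item[(a)] If $\ell\leq\frac1{4\eps}-n-1$, every feasible point of \eqref{eq:hierarchy} is constant. In particular, $v_\ell^\star(0)\leq\min_\bS g$.
\item[(b)] If $\ell=\frac1{4\eps}-(s+o(1))(4\eps)^{-1/3}$ with $s\in\R$, then, with $\kappa$ from Definition \ref{dfn:profile},
\[
\lim_{\eps\to0}v_\ell^\star(0)=\ex_{\kappa(s)}(g).
\]
\item[(c)] If $\eps^{1/3}(\ell-\frac1{4\eps})\to+\infty$ as $\eps\to0$, then $v^\star(0)-v_\ell^\star(0)\to0$.
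\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $v$ be feasible, $p=\cG v$ and $N=\ell+n+1$. All nodes $\sqrt\eps\,\xi_k$ lie in $(-1,1)$. For $Q$ as in \eqref{eq:lukacs}, with coefficients $\beta_k$ as in \eqref{eq:lagrange}, formula \eqref{eq:gauss} gives
\[
\int(1-r^2)Q^2|r|^{-n-1}\,d\gamma_\eps\geq\int(1-r^2)Q^2\,d\gamma_\eps=\sum_k(1-\eps\xi_k^2)\beta_k^2 .
\]
So \eqref{eq:line} with $\chi=1$ is positive unless $P=Q=0$. Since $\langle p\rangle=0$, we get $p=0$. The leading form of $\cG v$ is $-\deg v$ times that of $v$, so $v$ is constant.

(b) \emph{Upper limit.} Let $a$ be a polynomial with $\kappa(s)<a<1$ on $\bS$. Proposition \ref{prop:meanvalue} applies to $a/\lambda(s)$. Together with $v\leq g$ on $\bS$, it gives $\limsup v_\ell^\star(0)\leq\int ga\,d\omega/\int a\,d\omega$. Such polynomials are $L^1$-dense among the functions in \eqref{eq:expectile}. Hence $\limsup v_\ell^\star(0)\leq\ex_{\kappa(s)}(g)$.

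\emph{Lower limit.} Fix $t<\ex_{\kappa(s)}(g)$. For small $\eps$ we construct a feasible $v$ with $v(0)=t$. If $\kappa(s)=0$, the constant $t$ works. Otherwise, by \eqref{eq:expectile2}, there are sequences $\beta,\beta'$ of finite support such that the first quotient $\lambda'$ of $\beta$ and the second quotient $\mu'$ of $\beta'$ in \eqref{eq:airyquot} are positive and
\[
\lambda'\mu'\int(g-t)_+\,d\omega>\int(t-g)_+\,d\omega .
\]
For a small $\eta>0$, approximate $(t-g)_++\eta$ and $(g-t)_+$ uniformly on $\bS$ by squares $\sigma_1$ and $\sigma_2$ of polynomials. We can achieve
\begin{equation}\label{eq:sigma}
\sigma_2-\sigma_1<g-t\ \text{ on }\bS,\qquad
\alpha_0:=\frac{\int\sigma_1\,d\omega}{\lambda'\mu'\int\sigma_2\,d\omega}\in(0,1).
\end{equation}
Let $D$ bound the degrees of $g,\sigma_1,\sigma_2$, and let $N$ be the even number in $\{\ell-D-1,\ell-D\}$. Let $P$ and $Q$ be multiples of $P_\beta$ and $P_{\beta'}$ from Lemma \ref{lem:edge}(c), normalized by
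\[
\int_1^\infty P^2\rho\,dr=\int_1^\infty(r^2-1)Q^2\rho\,dr=1 .
\]
They are even, so for $\alpha\geq0$,
\[
p(\vx):=\sigma_1(\vx)P(|\vx|)^2+\alpha\,b(\vx)\sigma_2(\vx)Q(|\vx|)^2\in\cQ_\ell(b).
\]
We claim that for fixed $j$, uniformly in $\theta\in\bS$ and $\alpha\in[0,1]$,
\begin{align}
\int_0^\infty p(r\theta)\rho\,dr&=\sigma_1(\theta)/\lambda'-\alpha\mu'\sigma_2(\theta)+o(1),\label{eq:lim1}\\
\int_0^\infty p(r\theta)\phi_j\rho\,dr&=\sigma_1(\theta)-\alpha\sigma_2(\theta)+o(1).\label{eq:lim2}
\end{align}
Indeed, $\rho\,dr$ is proportional to $r^{n-1}d\gamma_\eps$. Consider the probability measures on $(0,\infty)$ proportional to $P^2d\gamma_\eps$ and $|1-r^2|Q^2d\gamma_\eps$. Their masses on $(1,\infty)$ tend to the positive numbers $\lambda'$ and $1/(2-\mu')$. By Lemma \ref{lem:edge}(c), replacing $r^{n-1}\sigma_i(r\theta)$ by $\sigma_i(\theta)$, or $r^{n-1}$ by $1$, costs $o(1)$ in $L^1$ of these measures. This proves \eqref{eq:lim1}, and also \eqref{eq:lim2} with $\mathbf 1_{r>1}$ in place of $\phi_j$. By \eqref{eq:phi}, the function $r^{n-1}(\phi_j-\mathbf 1_{r>1})$ is bounded on $I$ and is $o(1)(1+r)^{n-1}$ outside $I$. The mass of $I$ is $o(1)$ by Lemma \ref{lem:edge}(b), and \eqref{eq:lim2} follows.

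By \eqref{eq:lim1}, we can choose $\alpha=\alpha_0+o(1)$ with $\langle p\rangle=0$. The kernel of $\cG:\R_{2\ell}[\vx]\to\R_{2\ell}[\vx]$ consists of the constants, so its range is the hyperplane $\langle\cdot\rangle=0$. Thus there is $v\in\R_{2\ell}[\vx]$ with $\cG v=p$ and $v(0)=t$. For each $r$, the function $\theta\mapsto p(r\theta)$ lies in $\R_D[\vx]|_\bS$. By \eqref{eq:green}, so does $v|_\bS$. By \eqref{eq:green} and \eqref{eq:lim2}, in this finite-dimensional space,
\[
(g-v)|_\bS\longrightarrow g-t+\sigma_1-\alpha_0\sigma_2 .
\]
The limit is positive on $\bS$ by \eqref{eq:sigma}. Lemma \ref{lem:cert}(b) gives $g-v\in\cC_\ell$ for small $\eps$, so $v$ is feasible.

(c) The value $v_\ell^\star(0)$ increases with $\ell$. By (b), $\liminf v_\ell^\star(0)\geq\ex_{\kappa(s)}(g)$ for every $s$. Let $s\to-\infty$ and use Corollary \ref{cor:kappa}.
\end{proof}

\begin{rem}
Take $n=2$, $g=x_1$ and $\eps=10^{-3}$. The true value is $0$, but no hierarchy of the form \eqref{eq:hierarchy} certifies more than $-1$ at any level $\ell\leq247$. For any $g$ that is not constant on $\bS$, the limit profile leaves the trivial bound exactly at $s=\zeta_1$, that is, at $\ell\approx\frac1{4\eps}+2.338\,(4\eps)^{-1/3}$. The original, the trigonometric and the ideal hierarchy all have the same profile.
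\end{rem}

\section{General drifts and convergence rate}

We return to an arbitrary polynomial drift. The obstruction in Theorem \ref{thm:cutoff}(a) is present whenever the mean exit time is exponentially large.

\begin{thm}\label{thm:rigid}
Let Assumptions \ref{asm:data} and \ref{asm:cones} hold. For every $h>0$ there are $c,\eps_0>0$ with the following property. If $\eps\leq\eps_0$ and $T_\eps\geq e^{h/\eps}$, then every polynomial $v$ of degree at most $c/\eps$ with $\cG v\geq0$ on $\bB$ is constant. In particular, $v_\ell^\star(\vx_0)\leq\min_\bS g$ for $2\ell\leq c/\eps$ and all $\vx_0\in\bB$.
\end{thm}

\begin{proof}
Let $v$ have degree $d\geq1$ and satisfy $\cG v\geq0$ on $\bB$. Normalize $v$ so that $p:=|\nabla v|^2$ has $\|p\|=1$ and $\min_\bB v=0$. On $\bB$ we then have $0\leq v\leq2$ and $\cG(v^2)=2v\cG v+2\eps p\geq2\eps p$. By Dynkin's formula,
\begin{equation}\label{eq:occupation}
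\E_\vx\int_0^\tau p(X_s)\,ds\leq2/\eps\qquad(\vx\in\bB).
\end{equation}
We now bound the same integral from below over short time intervals. Fix $t\in(0,\frac12]$ and $\vx\in\bB$. The points of $\bB$ within distance $t$ of $\vx$ have volume at least $(t/2)^n|\bB|$. By (P4), on a subset $A$ of these points with $|A|\geq\frac12(t/2)^n|\bB|$ we have
\[
p\geq\eta:=\tfrac12\big((t/2)^n/(8n)\big)^{2d}.
\]
Modify $\vf$ outside $\bB$ so that it is bounded and Lipschitz. This does not affect the process before $\tau$. For $s\in[t,2t]$, the Gaussian vector $Y_s=\vx+\sqrt{2\eps}\,W_s$ satisfies $\PP(Y_s\in A)\geq ct^ne^{-t/(4\eps)}$. The Girsanov density $Z$ of the law of $X$ with respect to that of $Y$ on $[0,s]$ satisfies $\E Z^{-1}\leq e^{Ct/\eps}$, the expectation being taken under the law of $Y$. By the Cauchy--Schwarz inequality, $\PP(Y_s\in A)^2\leq\PP_\vx(X_s\in A)\,\E Z^{-1}$. Hence, with constants independent of $t$, $v$ and $\vx$,
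\[
q:=(ct)^{Cd}e^{-Ct/\eps}\leq\eta\,\PP_\vx(X_s\in A)\leq\PP_\vx(\tau\leq2t)+\E_\vx\big[p(X_s)\mathbf 1_{s<\tau}\big].
\]
Integration over $s\in[t,2t]$ gives
\[
tq\leq t\,\PP_\vx(\tau\leq2t)+\E_\vx\int_0^{\min\{\tau,2t\}}p(X_s)\,ds .
\]
By the Markov property, we can apply this at time $2jt$ on the event $\{\tau>2jt\}$. Summing over $j\geq0$ and using \eqref{eq:occupation}, we obtain
\[
\tfrac12q\,\E_\vx\tau\leq tq\sum_{j\geq0}\PP_\vx(\tau>2jt)\leq t+2/\eps .
\]
Thus $T_\eps\leq5/(\eps q)$, and $T_\eps\geq e^{h/\eps}$ implies
\[
h\leq\eps\log(5/\eps)+Ct+C\eps d\log(1/(ct)).
\]
Choose $t$ with $Ct\leq h/3$, and $\eps_0$ so that the first term is at most $h/3$. Then $\eps d$ is bounded below by a positive constant.
\end{proof}

For the matching upper bound we need polynomial approximation with explicit dependence on $\eps$.

\begin{lem}\label{lem:approx}
Fix $K\geq1$. Let $w\in C^\infty(\bB)$ vanish on $\bS$ and solve $\cG w=h$ for a polynomial $h$, with $\|w\|,\|h\|,\deg h\leq K$. For every $k\geq1$ there is $w_k\in b\,\R_{k-1}[\vx]$ with
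\[
\|\cG w_k-h\|\leq C\eps^{-1/2}k^C(1+\eps k)^{-ck},
\]
where $c,C$ depend only on $n$, $\vf$ and $K$.
\end{lem}

\begin{proof}
Let $w_k$ be the projection of $w$ onto $b\,\R_{k-1}[\vx]$ for the inner product $\int_\bB\nabla w\cdot\nabla z$. Set $z_k:=w-w_k$ and $E_k:=\|\nabla z_k\|_2^2$, a non-increasing sequence. The map $\Delta:b\,\R_{k-1}[\vx]\to\R_{k-1}[\vx]$ is injective by the maximum principle, hence onto. Integration by parts then shows that $z_k\perp\R_{k-1}[\vx]$ in $L^2(\bB)$.

The orthogonal polynomials of degree $j$ on $\bB$ are eigenfunctions of $-\dive((\mathrm{Id}-\vx\vx^\top)\nabla)$ with eigenvalue $j(j+n)$, see \cite[Section 5.2]{DX}. The associated quadratic form is at most $\|\nabla z\|_2^2$. Bessel's inequality for this form gives
\begin{equation}\label{eq:poincare}
\|z\|_2\leq k^{-1}\|\nabla z\|_2\qquad\text{for smooth }z\perp\R_{k-1}[\vx].
\end{equation}
For smooth $z$ vanishing on $\bS$ we have
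\[
\eps\int\nabla w\cdot\nabla z=\int(\vf\cdot\nabla w-h)z,\qquad\int(\vf\cdot\nabla z)z=-\frac12\int(\dive\vf)z^2 .
\]
The choice $z=w$ gives $E_k\leq\|\nabla w\|_2^2\leq C/\eps$. Next, fix an integer $m\geq1$ larger than $\deg\vf$. Then $\vf\cdot\nabla w_j\perp z_i$ whenever $i\geq j+m$. For $k>K+m$, the choice $z=z_k$ therefore gives
\begin{align*}
\eps E_k&=-\frac12\int(\dive\vf)z_k^2+\int\big(\vf\cdot\nabla(w_k-w_{k-m})\big)(z_k-z_{k+m})\\
&\leq\frac C{k^2}E_k+\frac Ck\sqrt{E_{k-m}-E_k}\,\sqrt{E_k-E_{k+m}}
\leq\frac C{k^2}E_k+\frac Ck(E_{k-m}-E_{k+m}),
\end{align*}
where we used \eqref{eq:poincare} twice. Let $C_0$ be large. For $k\geq C_0\eps^{-1/2}$, the first term is absorbed on the left, and $E_{k+m}\leq E_k$ yields
\[
(1+c\eps k)E_{k+m}\leq E_{k-m}.
\]
For $k\geq4C_0\eps^{-1/2}$, we iterate this over the indices $k-m,k-3m,\dots$ that exceed $k/2$. Since $1+cx\geq(1+x)^c$ for $c\leq1$ and $x\geq0$, we get
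\[
E_k\leq C\eps^{-1}(1+\eps k)^{-ck}.
\]
This also holds for smaller $k$, because then $(1+\eps k)^k\leq e^{\eps k^2}\leq C$.

Finally, $R:=\cG w_k-h=-\cG z_k$ is a polynomial of degree at most $Ck$. By (P1),
\[
\int bR^2=\int\eps\nabla z_k\cdot\nabla(bR)-(\vf\cdot\nabla z_k)\,bR\leq Ck^2\sqrt{E_k}\,\|R\| .
\]
Applying (P2) to $R^2$ gives $\|R\|\leq Ck^C\sqrt{E_k}$.
\end{proof}

\begin{thm}\label{thm:rate}
Let Assumptions \ref{asm:data} and \ref{asm:cones} hold.
\begin{enumerate}
\item[(a)] There are $c,C,\ell_0$, depending only on $n,\vf,g$, such that for all $\eps\in(0,1]$, $\ell\geq\ell_0$ and $\vx_0\in\bB$,
\[
0\leq v^\star(\vx_0)-v_\ell^\star(\vx_0)\leq C\,T_\eps\,\ell^C(1+\eps\ell)^{-c\ell}.
\]
\item[(b)] For $\vf(\vx)=\vx$ and $g=x_1$, and for all $\eps\in(0,1]$ and $\ell\geq1$,
\[
v^\star(0)-v_\ell^\star(0)\geq c\,\ell^{-C}(1+8\eps\ell)^{-2\ell}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
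(a) For $\ell\geq\ell_0$ the constant $\min_\bS g-1$ is feasible, so the error is at most $C$. By \eqref{eq:T}, this settles the case $\eps\ell^2\leq1$. We may thus assume $\eps^{-1/2}\leq\ell$.

Let $k=\ell-m$, with $m$ as in the previous proof. Apply Lemma \ref{lem:approx} to $v^\star-g$ and to $u/T_\eps$. We obtain $w_k,u_k\in b\,\R_{k-1}[\vx]$ such that $R:=\cG(g+w_k)$ and $R':=\cG u_k-1$ lie in $\R_\ell[\vx]$ and
\[
(\ell+1)^{(n+1)/2}\|R\|\leq\delta,\qquad(\ell+1)^{(n+1)/2}\|R'\|\leq\delta T_\eps,\qquad\delta:=C\ell^C(1+\eps\ell)^{-c\ell}.
\]
If $\delta T_\eps>\frac12$, the feasible constant again suffices. Otherwise let $v:=g+w_k+2\delta u_k$. Then $g-v\in b\,\R_{2\ell-2}[\vx]$, and by Lemma \ref{lem:cert}(a),
\[
\cG v=(\delta+R)+2\delta(\tfrac12+R')\in\cQ_\ell(b).
\]
So $v$ is feasible. Since $v=g$ on $\bS$ and $\cG v\leq4\delta$ on $\bB$, formula \eqref{eq:dynkin} bounds the error by $4\delta T_\eps$.

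(b) By symmetry, $v^\star(0)=\int g\,d\omega=0$. Let $v$ be feasible, $p=\cG v$ and $\delta=-v(0)$. Integrating the radial equation as in Lemma \ref{lem:green} gives
\[
\delta=\int(g-v)\,d\omega+\int_\bS\int_0^1p(r\theta)\Gamma(r)r^{n-1}\,dr\,d\omega,\qquad
\Gamma(r):=\frac1\eps\int_r^1t^{1-n}e^{(r^2-t^2)/(2\eps)}\,dt .
\]
Here $\Gamma(r)\geq1-e^{-(1-r)/\eps}\geq(1-r^2)/4$, and both integrands are non-negative. By (P2) and (P1), $p$ on $\bB$ and $g-v$ on $\bS$ have Lipschitz constant at most $\delta':=C\ell^C\delta$. We may assume $\delta'\leq\frac12$, since otherwise the claim holds.

Let $\tilde v$ be the odd part of $v$ with respect to $x_1$. On the half ball $\bB\cap\{x_1\geq0\}$ we have $\cG\tilde v\leq x_1/2=\cG(x_1/2)$, and $\tilde v\geq x_1/2$ on its boundary. By the maximum principle, $\tilde v\geq x_1/2$ on the half ball. Hence $\partial_1v(0)\geq\frac12$.

On the other hand, $(\cG+1)\partial_1v=\partial_1p$. On $\R_{2\ell}[\vx]$ the operator $\cG$ has eigenvalues $0,\dots,2\ell$, and Mehler's formula reads
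\[
e^{-t\cG}q(\vx)=\E\,q\big(e^{-t}\vx+i\sqrt{\eps(1-e^{-2t})}\,W_1\big).
\]
Writing $(\cG+1)^{-1}=\int_0^\infty e^{-t}e^{-t\cG}\,dt$ and using (P3), we get
\[
\tfrac12\leq\partial_1v(0)\leq\delta'\,\E\big(1+2\sqrt\eps\,|W_1|\big)^{2\ell}.
\]
For $z\geq0$ we have $1+2\sqrt\eps z\leq(1+8\eps\ell)(1+z^2/(8\ell))$. The expectation is therefore at most $(1+8\eps\ell)^{2\ell}\,\E e^{|W_1|^2/4}=2^{n/2}(1+8\eps\ell)^{2\ell}$. This proves the lower bound on $\delta$.
\end{proof}

Running \eqref{eq:hierarchy} for $g$ and for $-g$ encloses $v^\star(\vx_0)$ in an interval. Let $\ell_\eps(\delta)$ be the first level at which this interval has length at most $\delta$.

\begin{cor}\label{cor:level}
Let Assumptions \ref{asm:data} and \ref{asm:cones} hold, and fix $0<\delta<\max_\bS g-\min_\bS g$. For small $\eps$,
\[
\ell_\eps(\delta)\leq C\sqrt{\eps^{-1}\log(T_\eps/\eps)} .
\]
If $\vf$ is metastable, then $c/\eps\leq\ell_\eps(\delta)\leq C/\eps$ for small $\eps$. If instead $\eps\log T_\eps\to0$, then $\eps\,\ell_\eps(\delta)\to0$.
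\end{cor}

\begin{proof}
Put $\Lambda=\log(T_\eps/\eps)$. By \eqref{eq:T}, $c\log(1/\eps)\leq\Lambda\leq C/\eps$ for small $\eps$. For $\ell=\lceil K\sqrt{\Lambda/\eps}\rceil$ with $K\geq1$, it follows that $\ell\log(1+\eps\ell)\geq cK\Lambda$ and $\log\ell\leq\log K+C\Lambda$. For large $K$, Theorem \ref{thm:rate}(a) makes both errors at most $\delta/2$. This gives all the upper bounds. In the metastable case, Theorem \ref{thm:rigid} shows that the interval contains $[\min_\bS g,\max_\bS g]$ below level $c/\eps$.
\end{proof}

\begin{rem}
For fixed $\eps$, Theorem \ref{thm:rate}(a) improves the super-polynomial rate of \cite{ST} to $\cO(\ell^{-c\ell})$ for the class \eqref{eq:sde}. By part (b), only the constant $c$ in this rate can be improved further for the whole class.
\end{rem}

\section{Conclusion}

For additive isotropic noise on the ball, the fast convergence found in \cite{ST} can be preceded by a long range of levels that carry no information. For every metastable polynomial drift and every $g$ that is not constant on the sphere, this range has length of order $1/\eps$. For the Ornstein--Uhlenbeck process started at the center, it ends when the Gauss--Hermite nodes reach the boundary, and the transition follows an explicit profile. Better Positivstellens\"atze cannot change this, because the required polynomial subsolutions do not exist. Avoiding the obstruction requires other test functions, for example non-polynomial ones in the spirit of \cite{FGHC}.

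We have determined the sharp constant and the profile only for this one process. We do not know whether every metastable drift has a cutoff, and we have not treated state-dependent noise.

\section*{Appendix}

We prove Lemma \ref{lem:edge}. Introduce the variable $y$ by $r=\sqrt\eps\,\xi$ and $\xi=2\sqrt N+N^{-1/6}y$. By \eqref{eq:critical}, the point $r=1$ corresponds to $y=s_N$ with $s_N\to s$. The zeros $\xi_k$ correspond to points $y_k<0$. Set
\[
\Psi_N(y):=N^{1/12}(2\pi)^{-1/4}e^{-\xi^2/4}H_N(\xi),\qquad
V_N(y):=\frac{N^{1/6}}{2\sqrt\eps}(r^2-1)=(y-s_N)\frac{r+1}2 .
\]
For $P$ as in \eqref{eq:lagrange}, we have $P^2d\gamma_\eps=F^2dy$ with $F(y)=\sum_k\beta_k\Psi_N(y)/(y-y_k)$.

\medskip
\emph{Convergence of $F$.} The Plancherel--Rotach formula states that $\Psi_N\to\Ai$ uniformly on compact subsets of $\mathbb C$, see \cite[Lemma 3.7.2]{AGZ}. By Hurwitz's theorem, $y_k\to\zeta_k$ for each $k$. Hermite's equation becomes
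\[
\Psi_N''=\Big(y+\frac{y^2}{4N^{2/3}}-\frac1{2N^{1/3}}\Big)\Psi_N,
\]
and the bracket is at least $y-\frac12$. As $\Psi_N$ vanishes at infinity, the maximum principle on $[2,\infty)$ gives $|\Psi_N(y)|\leq Ce^{-y}$ there. Sturm's comparison theorem gives $\pi(k-1)\leq|y_k|\sqrt{|y_k|+1/2}$, hence $1+|y_k|\geq ck^{2/3}$. Consequently, for each $R>0$,
\[
\left|\frac{\Psi_N(y)}{y-y_k}\right|\leq C_Rk^{-2/3}e^{-y}\qquad(y\geq-R,\ 1\leq k\leq N).
\]
For the boundedly many $k$ with $|y_k|\leq R+2$, this also uses the local uniform boundedness of $\Psi_N'$. Since $(k^{-2/3})_k$ is square summable,
\begin{equation}\label{eq:Fbound}
|F(y)|\leq C_R\Big(\sum_k\beta_k^2\Big)^{1/2}e^{-y}\qquad(y\geq-R).
\end{equation}
The series defining $F_\beta$ converges locally uniformly in $\mathbb C$ for every square summable $\beta$, and it obeys \eqref{eq:Fbound}. As $F_\beta(\zeta_k)=\beta_k\Ai'(\zeta_k)$, the entire function $F_\beta$ vanishes on no interval if $\beta\neq0$.

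Suppose that coefficient vectors $\beta^N$ are bounded in Euclidean norm and converge coordinatewise to $\beta$. The bounds above imply $F\to F_\beta$ pointwise. By dominated convergence,
\begin{equation}\label{eq:conv}
\int_{s_N}^\infty F^2\,dy\to\int_s^\infty F_\beta^2\,dy,\qquad
\int_{s_N}^\infty V_NF^2\,dy\to\int_s^\infty(y-s)F_\beta^2\,dy,
\end{equation}
and likewise for the integrals over $[s_N-1,s_N]$.

\medskip
\emph{Parity.} All quadratic forms in (a) and (b) are invariant under $r\mapsto-r$, so it suffices to consider even or odd $P\in\R_{N-2}[r]$. For these, $\beta_k^2=\beta_{N+1-k}^2$, and \eqref{eq:gauss} gives
\begin{equation}\label{eq:half}
\int_{r>0}F^2\,dy=\sum_{k\leq N/2}\beta_k^2,\qquad\int_{r>0}V_NF^2\,dy=\sum_{k\leq N/2}V_N(y_k)\beta_k^2 .
\end{equation}

\medskip
\emph{Proof of (c).} Put
\[
P_\beta(\sqrt\eps\,\xi):=\sum_k\beta_kH_N(\xi)\Big(\frac1{\xi-\xi_k}-\frac1{\xi+\xi_k}\Big).
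\]
As $N$ is even, $P_\beta$ is even and has degree at most $N-2$. Its coefficient vectors are bounded and converge coordinatewise to $\beta$. The quotients thus converge by \eqref{eq:conv} and \eqref{eq:half}, and the measures $F^2dy$ and $|V_N|F^2dy$ on $\{r>0\}$ have masses bounded away from zero. Fix $\eta>0$. On $\{r\geq1+\eta\}$ all their moments in $r$ tend to zero by \eqref{eq:Fbound}. On $\{0\leq r\leq1-\eta\}$ we have $P_\beta^2\leq C_\eta\,\eps H_N(\xi)^2$ and $|V_N|\leq C\eps^{-2/3}$, so both masses are $\cO(\eps^{1/3})$. This proves (c).

\medskip
\emph{Proof of (b).} Normalize $\int_{r>0}F^2dy=1$. By \eqref{eq:Fbound}, $F^2\leq C_1$ on $[s_N-1,s_N+1]$ for some $C_1\geq1$. The set $I\cap\{r>0\}$ corresponds to an interval around $s_N$ of length $\cO(\eps^{1/12})$. So the integrals of $F^2$ and $|V_N|F^2$ over it are $o(1)$. At least half of the mass of $F^2dy$ on $\{r>0\}$ lies where $|y-s_N|\geq1/(4C_1)$. Hence $\int_{r>0}|V_N|F^2dy\geq1/(16C_1)$, and (b) follows.

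\medskip
\emph{Proof of (a).} By (c), $\liminf\lambda_N\geq\lambda(s)>0$ and $\liminf\mu_N\geq\mu(s)$. For the converse, take even or odd maximizers, normalized by $\sum_{k\leq N/2}(\beta_k^N)^2=1$. Along a subsequence of any given sequence, $\beta^N$ converges coordinatewise to some $\beta$ with $\sum\beta_k^2\leq1$.

For the first quotient, \eqref{eq:conv} gives $\lambda_N\to\int_s^\infty F_\beta^2$. This limit is at most $\lambda(s)$, as one sees by truncating $\beta$. So $\lambda_N\to\lambda(s)$ and $\beta\neq0$. Moreover,
\[
1-\lambda_N\geq\int_{s_N-1}^{s_N}F^2\,dy\to\int_{s-1}^sF_\beta^2\,dy>0,
\]
so $\lambda(s)<1$.

For the second quotient, note that $\mu_N\leq1$, and suppose that $\mu_N\to\mu'>0$ along a subsequence. Then
\[
\sum_{k\leq N/2}V_N(y_k)(\beta_k^N)^2=\mu_N\int_{s_N}^\infty V_NF^2\,dy\geq0 .
\]
For $k\leq N/2$ we have $V_N(y_k)\leq C-ck^{2/3}$. Hence $\sum_{k\leq N/2}k^{2/3}(\beta_k^N)^2\leq C$, which forces $\sum\beta_k^2=1$. All but boundedly many terms on the left are non-positive, so Fatou's lemma and \eqref{eq:conv} give
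\[
\sum_k(\zeta_k-s)\beta_k^2\geq\mu'\int_s^\infty(y-s)F_\beta^2\,dy>0 .
\]
Truncating $\beta$ shows $\mu'\leq\mu(s)$, and therefore $\mu_N\to\mu(s)$. Finally, in the same situation,
\[
(1-\mu_N)\int_{s_N}^\infty V_NF^2\,dy=\int_{0<r<1}|V_N|F^2\,dy\geq\int_{s_N-1}^{s_N}|V_N|F^2\,dy\to\int_{s-1}^s(s-y)F_\beta^2\,dy>0 .
\]
Thus $\mu(s)<1$. \qed

\begin{thebibliography}{99}
\small
\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{BR} F.~Bach and A.~Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem{BKMR} F.~Bellini, B.~Klar, A.~M\"uller, and E.~Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance Math. Econom.}, 54, 2014.
\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7, 1973.
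\bibitem{dKL} E.~de Klerk and M.~Laurent. Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube. \emph{Math. Oper. Res.}, 45, 2020.
\bibitem{DX} C.~F. Dunkl and Y.~Xu. \emph{Orthogonal Polynomials of Several Variables}. Cambridge University Press, second edition, 2014.
\bibitem{FGHC} G.~Fantuzzi, D.~Goluskin, D.~Huang, and S.~I. Chernyshenko. Bounds for deterministic and stochastic dynamical systems using sum-of-squares optimization. \emph{SIAM J. Appl. Dyn. Syst.}, 15, 2016.
\bibitem{FT} C.~Foias and R.~Temam. Gevrey class regularity for the solutions of the Navier--Stokes equations. \emph{J. Funct. Anal.}, 87, 1989.
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, third edition, 2012.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.
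\bibitem{HJV} D.~Henrion, M.~Junca, and M.~Velasco. Moment-SOS hierarchy and exit time of stochastic processes. arXiv:2101.06009, 2021.
\bibitem{Kel} O.~D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.}, 27, 1928.
\bibitem{NP} W.~K. Newey and J.~L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55, 1987.
\bibitem{DLMF} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{Put} M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.}, 42, 1993.
\bibitem{ST} C.~Schlosser and M.~Tacchi. Specialized effective Positivstellens\"atze for improved convergence rates of the moment-SOS hierarchy. arXiv:2403.05934, 2024.
\bibitem{STL} C.~Schlosser, M.~Tacchi, and A.~Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.
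\bibitem{SS} C.~Schwab and M.~Suri. The $p$ and $hp$ versions of the finite element method for problems with boundary layers. \emph{Math. Comp.}, 65, 1996.
\bibitem{Slot} L.~Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.
\bibitem{Opt} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
\end{thebibliography}

\end{document}
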